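# A Short Proof of Minimalism and Completeness for QUINTIC

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Hsiung, Tsoi, Chaudhuri and Biswas on learning quantitative automata from preferences. The theorem says that their algorithm, QUINTIC, halts with a correct automaton of the minimum size $n$, at the end of a chain of at most $n-1$ table expansions. Their argument uses the completeness of iterative deepening and a bijection between partitions of conjectures and state counts. Ours uses neither. Once the teacher accepts a hypothesis, the conjecture behind it must be true, and counting rows gives both numerical bounds. Termination follows by charging certain rejections of true conjectures to the finitely many automata with at most $n$ states. The proof covers all four of QUINTIC's valuation functions, weak and strong feedback, and every MaxSMT objective.

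## 1 Introduction

Costs and rewards that depend on an agent's history can be described by *quantitative automata* [Chatterjee *et al.*, 2008], which value a sequence by combining the labels of the states it visits. A teacher may be able to compare two sequences without being able to value either. QUINTIC [Hsiung, Tsoi *et al.*] learns an automaton from such comparisons, together with equivalence queries.

Comparisons need not reveal whether two labels are equal. QUINTIC therefore conjectures equalities, expands an observation table accordingly, and backtracks on failure. This search is awkward to analyze. Counterexamples alter the tables while they are being explored, and even a true conjecture is rejected if its table is too small.

Theorem 1 of [Hsiung, Tsoi *et al.*], which we call the *source*, shows that the search nevertheless succeeds. Its proof outline has three ingredients: completeness of iterative deepening, a bijection relating partitions of conjectures to numbers of states, and the existence of a solution on a short chain. We avoid describing the search space and examine only the moments at which a true conjecture is accepted or rejected.

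Our contributions are (a) a proof of minimalism and of the chain bound that makes no reference to the search order, and (b) a direct counting proof of termination. No result of the source, or of any other paper, is assumed.

## 2 Related Work

Our proof combines ideas from two lines of work.

**Learning with Observation Tables.** Angluin [1987] analyzes $L^*$ by showing that a hypothesis agrees with its table, that each repair creates a new row, and that the target's size bounds the number of rows. Our Lemmas 1 and 2 are her arguments, applied to conjectured tables. REMAP [Hsiung *et al.*, 2025] carries this style of analysis to preferences that compare single labels. Neither algorithm backtracks.

**Learning with Solvers.** Solvers can supply the information that a teacher withholds [Leucker and Neider, 2012]. Moeller *et al.* [2023] search over tables with blanks, and their analysis is a precedent for following the branch that agrees with a minimal solution. Termination by eliminating candidates goes back to Gold [1967]. The closest uses are Corollary 1 of Ferreira *et al.* [2026] and Theorem 1 of Laumen *et al.* [2026]. Those two learners raise an explicit bound on states only when no smaller automaton fits. QUINTIC bounds expansions instead, so their theorems do not apply to it. Our Lemma 4 supplies the link to the elimination argument.

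## 3 Problem Formulation

As in the source, the input alphabet $\Sigma$ and the output alphabet $\Sigma^O$ are finite. A *labeling* is a map $\Lambda:\Sigma^*\to\Sigma^O$. Writing $w_{:j}$ for the prefix of $w$ of length $j$, the value $\mathbf{Val}_\Lambda(w)$ is one of

$$\sum_{j=0}^{|w|}\Lambda(w_{:j}),\qquad \sum_{j=0}^{|w|}\gamma^j\Lambda(w_{:j}),\qquad \prod_{j=0}^{|w|}\Lambda(w_{:j}),\qquad \Lambda(w).$$

These are summation, discounted summation ($\gamma>0$), product (with positive labels, as in the source's Section 6.1), and classification.

In each case $\Lambda(\varepsilon)=\mathbf{Val}_\Lambda(\varepsilon)$, and $\Lambda(w\sigma)$ can be solved for from $\mathbf{Val}_\Lambda(w)$ and $\mathbf{Val}_\Lambda(w\sigma)$. Hence

$$\mathbf{Val}_\Lambda=\mathbf{Val}_{\Lambda'}\ \text{ on }\Sigma^*\quad\Longrightarrow\quad\Lambda=\Lambda'. \tag{1}$$

We use only (1) and the fact that the value of $w$ depends on the labels of its prefixes alone. Averages are therefore covered too.

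An automaton $\mathcal A=\langle Q,q_0,\delta,L\rangle$ has the labeling $w\mapsto L(\hat\delta(q_0,w))$, where $\hat\delta$ extends $\delta$ to sequences. We write $\mathcal A(w)$ for the value of $w$ under this labeling. Let $n$ be the least number of states of an automaton computing the target function $\mathcal V$. Fix such an automaton, and let $\lambda$ be its labeling.

**Definition 1** (Constraints). *A preference query on $s_1,s_2$ yields the constraint $\mathbf{Val}_\Lambda(s_1)\,\mathbf R\,\mathbf{Val}_\Lambda(s_2)$, where $\mathbf R\in\{<,=,>\}$ is the relation between $\mathcal V(s_1)$ and $\mathcal V(s_2)$. An equivalence query accepts a hypothesis $h$ if it computes $\mathcal V$. Otherwise it yields a counterexample $c$ with $h(c)\ne\mathcal V(c)$, and the feedback constraint $\mathbf{Val}_\Lambda(c)=\mathcal V(c)$ (strong) or $\mathbf{Val}_\Lambda(c)\neq h(c)$ (weak).*

A known initial label, such as $0$ for summation, may be included as a further constraint. The labeling $\lambda$ satisfies every constraint.

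**Definition 2** (Alive). *An automaton is alive if its labeling satisfies all feedback received so far. Otherwise it is dead.*

A failed equivalence query kills the submitted hypothesis, and dead automata stay dead. Up to renaming states, there are finitely many automata of each size. Therefore:

> **(F)** For every $N$, there are only finitely many moments at which an automaton with at most $N$ states dies.

### 3.1 Preliminaries

**Tables.** A table $\mathcal O$ has finite sets $S$ of prefixes and $E$ of suffixes, both containing $\varepsilon$. The set $S$ is closed under prefixes, and $E$ under prefixes and suffixes. There is one variable for each sequence in $D=(S\cup S\Sigma)E$. We write $|\mathcal O|=|D|$.

**Conjectures.** A conjecture $\mathcal E$ is a partition of $D$. A labeling *satisfies* $\mathcal E$ if two sequences of $D$ have equal labels exactly when they share a block. We call $\mathcal E$ *true* if $\lambda$ satisfies it. *Unifying* the table by $\mathcal E$ gives each $u\in S\cup S\Sigma$ the row

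$$\mathrm{row}(u)=(\text{block of }ue)_{e\in E}.$$

**Expansions.** A unified table can have two kinds of defect.

- Some $s\sigma\in S\Sigma$ has a row that no member of $S$ has. The repair adds $s\sigma$ to $S$.
- Some $s,s'\in S$ have equal rows, but $s\sigma e$ and $s'\sigma e$ lie in different blocks for some $\sigma\in\Sigma$ and $e\in E$. The repair adds $\sigma e$ and its prefixes to $E$.

An *expansion* makes one or more such repairs, which preserve the closure conditions on $S$ and $E$. A table without defects is *closed and consistent*.

**Hypotheses.** Suppose the unified table is closed and consistent and $\Lambda$ satisfies its conjecture. The hypothesis $h_\Lambda$ has the states $\mathrm{row}(s)$ for $s\in S$, with

$$q_0=\mathrm{row}(\varepsilon),\qquad \delta(\mathrm{row}(s),\sigma)=\mathrm{row}(s\sigma),\qquad L(\mathrm{row}(s))=\Lambda(s).$$

## 4 QUINTIC

### Conjecture-Expansion Chains

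QUINTIC maintains a *chain* $\mathcal O_0,\mathcal E_0,\mathcal O_1,\mathcal E_1,\dots,\mathcal O_k$ containing $k$ expansions, where $k$ is at most a budget $b$. A *round* is the part of a run with one value of $b$.

On rejecting a conjecture $\mathcal E$ for a table of size $m$, the learner stores the *clause*

$$|\mathcal O|\le m\ \Longrightarrow\ \neg\mathcal E. \tag{2}$$

This is the source's Equation 10, and we call $m$ its *guard*. A labeling is *feasible at $\mathcal O_k$* if it satisfies the collected constraints, the earlier conjectures $\mathcal E_0,\dots,\mathcal E_{k-1}$, and all stored clauses with $\mathcal O=\mathcal O_k$.

**Algorithm 1** (QUINTIC). Start with $k=0$, $S=E=\{\varepsilon\}$, no clauses, and any budget $b\ge0$.

1. **Conjecture.** Ask the finitely many preference queries for $\mathcal O_k$. Choose a feasible labeling, and let $\mathcal E_k$ be the partition it induces. If there is none, reject $\mathcal E_{k-1}$ when $k>0$ (a *dead end*), and go to step 5 when $k=0$.
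2. **Expand.** If the unified table has no defect, go to step 3. Otherwise, if $k=b$, reject $\mathcal E_k$ (a *cutoff*). If $k<b$, expand the table to $\mathcal O_{k+1}$, increment $k$, and go to step 1.
3. **Test.** While some feasible $\Lambda$ satisfies $\mathcal E_k$ and has $h_\Lambda$ alive, submit such an $h_\Lambda$. Return it if it is accepted, and store the counterexample and feedback otherwise. When no such $\Lambda$ remains, reject $\mathcal E_k$ (a *refutation*).
4. **Backtrack.** To reject $\mathcal E_i$, store its clause and cut the chain back to a table $\mathcal O_j$ with $j\le i$, dropping $\mathcal E_j$. Add all counterexamples and their prefixes to the prefix set of $\mathcal O_j$. Set $k=j$ and go to step 1.
5. **Deepen.** Increment $b$. Enlarge $\mathcal O_0$ to a table with more variables, or erase all clauses, or do both. Go to step 1.

Two invariants are immediate from these rules.

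- **(I1)** Along the chain, each table contains an expansion of the previous one, and each conjecture restricts to the previous one.
- **(I2)** Whenever step 1 begins, the current prefix set contains every counterexample received so far.

### Relation to the Original Description

The source gives the main loop as pseudocode and describes the budget and the exhaustion of conjectures in prose. Algorithm 1 combines the two. The prefix closure of $E$, the compatibility of successive conjectures, and the budget on chain length are spelled out in the earlier version [Hsiung *et al.*, 2024, Algorithm 1 and Section 5.3]. Line 12 of the source's pseudocode prints the guard's inequality the other way round. We follow its Equation 10 and the accompanying text.

We prove the theorem for every way of making the choices left open. Steps 1 and 3 thus admit any MaxSMT objective and any correct solver. Step 4 admits returning to the rejected conjecture's own table or to its predecessor. Step 5 admits both the forced enlargement that follows Equation 10 and an ordinary restart of iterative deepening.

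## 5 Theoretical Guarantees of QUINTIC

We state the theorem and outline the argument here. Appendix A contains the complete proof.

**Theorem 1** (Minimalism and Completeness [Hsiung, Tsoi *et al.*]). *Under weak or strong feedback, every run of QUINTIC halts after finitely many steps, and hence finitely many expansions. The returned automaton computes $\mathcal V$ and has exactly $n$ states. The chain that produces it contains at most $n-1$ expansions.*

*Proof Sketch.* An accepted hypothesis has the labeling $\lambda$ and agrees with its table, so its conjecture is true. The table then has at most $n$ distinct rows, and each expansion in its chain created a new one.

Each round is finite, and it can end unsuccessfully only if a stored clause negates a true conjecture. Once $b\ge n$, the largest guard of such a clause can grow only when an automaton with at most $n$ states has just died. By (F), it eventually stops growing. Step 5 then outgrows or erases these clauses. □

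## 6 Limitations and Conclusion

The guarantees of QUINTIC follow from two of Angluin's observations and the finiteness principle (F). Our comparison with the original proof is based on the outline in the source's main text, as we did not have its supplementary appendix. We do not treat the source's query bounds (its Theorem 2) or its variant without counterexample processing.

Neither standing assumption can be dropped if the solver's choices are arbitrary.

- **Finite outputs.** Take classification with $\Sigma^O=\mathbb Z$, weak feedback, and the constant target $0$. The solver may propose the constants $1,2,3,\dots$ forever.
- **Property (1).** Take the maximum as the valuation, with $\Sigma=\{a\}$ and $\Sigma^O=\{0,1,2,3\}$. Let the target values be $2,2,3,3,\dots$, so that $n=3$. The teacher can refute the one-state hypotheses with $\varepsilon$ and $a^3$. The labels $2,0,3,1,1$ on $\varepsilon,\dots,a^4$ then give an accepted hypothesis with four states.

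Our termination proof does not use (1). For valuations such as the maximum, Algorithm 1 therefore still halts with a correct automaton.

## A Full Proofs

**Lemma 1** (Agreement). *The labeling of $h_\Lambda$ equals $\Lambda$ on $D$.*

*Proof.* Since $S$ is prefix-closed, induction on $|u|$ gives $\hat\delta(q_0,u)=\mathrm{row}(u)$ for $u\in S\cup S\Sigma$. It remains to show that

$$L(\hat\delta(\mathrm{row}(u),e))=\Lambda(ue)$$

for all such $u$ and all $e\in E$. We use induction on $|e|$. By closedness, some $s\in S$ has the same row as $u$, and replacing $u$ by $s$ changes neither side. For $e=\varepsilon$, the claim is the definition of $L$. For $e=\sigma e'$, we have $e'\in E$, and the left side is $L(\hat\delta(\mathrm{row}(s\sigma),e'))=\Lambda(s\sigma e')$. □

**Lemma 2** (Row Count). *Let $r_i$ be the number of distinct rows $\mathrm{row}(s)$, $s\in S$, in $\mathcal O_i$ unified by $\mathcal E_i$. If $\mathcal E_i$ is true, then $i+1\le r_i\le n$.*

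*Proof.* By (I1), rows that differ in one table still differ in the next. Each expansion brings a new row into $S$ or separates two equal rows. So $r_{j+1}>r_j$ for $j<i$, and $r_0\ge1$ gives $r_i\ge i+1$.

If $s$ and $s'$ reach the same state of the target, then $\lambda(se)=\lambda(s'e)$ for every $e$. As $\mathcal E_i$ is true, their rows are equal. Hence $r_i\le n$. □

**Lemma 3** (Finite Rounds). *Every round has finitely many steps.*

*Proof.* Consider the round with budget $b$, and let $\ell$ bound the lengths of the suffixes of $\mathcal O_0$. Backtracking adds no suffixes, and an expansion lengthens the longest suffix by at most one. So the suffixes of $\mathcal O_k$ always have length at most $\ell+k\le\ell+b$, and $|E|$ is bounded throughout the round. A conjecture has at most $|\Sigma^O|$ blocks, so a hypothesis has at most $|\Sigma^O|^{|E|}$ states. Each counterexample kills a live hypothesis, so by (F) the round has finitely many counterexamples.

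Let $p$ bound the lengths of these counterexamples and of the prefixes in $\mathcal O_0$ at the start of the round. By (I2), it also bounds all earlier counterexamples. An expansion lengthens the longest prefix by at most one, so the prefixes of $\mathcal O_k$ always have length at most $p+k\le p+b$. Thus only finitely many tables and conjectures can occur.

By (2), a rejected conjecture is not chosen again in this round. It is therefore rejected at most once at each position $0,\dots,b$, and there are finitely many rejections. A stretch without a rejection contains at most $b$ expansions and one test, so the round is finite. □

Let $g$ be the largest guard of a stored clause that negates a true conjecture, with $g=0$ if there is none. The labeling $\lambda$ satisfies the negation of every conjecture that is not true. Therefore

$$\lambda\text{ satisfies all stored clauses at every table of size greater than }g. \tag{3}$$

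**Lemma 4** (Guards). *The number $g$ increases only finitely often.*

*Proof.* By Lemma 3, it suffices to consider rounds with $b\ge n$. An increase occurs only when a true conjecture $\mathcal E_i$ with $|\mathcal O_i|>g$ is rejected. Consider the moment just before its clause is stored. The conjectures $\mathcal E_0,\dots,\mathcal E_i$ are all true by (I1). By (3), $\lambda$ is then feasible at $\mathcal O_i$, and also at $\mathcal O_{i+1}$ if that table is present.

The rejection is therefore not a dead end. It is not a cutoff either, since $i\le n-1<b$ by Lemma 2. So it is a refutation. As $\lambda$ is feasible and satisfies $\mathcal E_i$, the test can have ended only because $h_\lambda$ is dead.

But $h_\lambda$ was alive when the test began. By (I2), every earlier counterexample $c$ lay in $S$ with all its prefixes. Lemma 1 then gives $h_\lambda(c)=\mathcal V(c)$, which satisfies the feedback on $c$, whether weak or strong.

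So $h_\lambda$ died during this test, and it has at most $n$ states by Lemma 2. Different increases of $g$ come from different tests, so (F) finishes the proof. □

**Proof of Theorem 1.**

*Termination.* Step 5 is reached only when $\lambda$ is infeasible at $\mathcal O_0$, which by (3) requires $|\mathcal O_0|\le g$. That step then increases $|\mathcal O_0|$ or resets $g$ to $0$. The size $|\mathcal O_0|$ is positive and never decreases. So after the last increase of $g$ (Lemma 4), step 5 occurs only finitely often. There are thus finitely many rounds, each finite by Lemma 3. The algorithm stops only by returning an accepted hypothesis $h_\Lambda$, and this computes $\mathcal V$.

*Minimalism and chain length.* Let $h_\Lambda$ come from $\mathcal O_k$ and $\mathcal E_k$. By (1), its labeling is $\lambda$. By Lemma 1, $\Lambda=\lambda$ on $D$, so $\mathcal E_k$ is true. Lemma 2 now gives

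$$k+1\le r_k\le n.$$

The hypothesis has $r_k$ states, and no automaton computing $\mathcal V$ has fewer than $n$. Hence it has exactly $n$ states, and its chain contains $k\le n-1$ expansions. ∎
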